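# A Short Proof of Safety-Aware Boolean Task Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composing value functions avoids retraining, but the composite must keep the safety guarantees of its parts. Leahy, Mann and Serlin showed that, under a hierarchy of penalties, Boolean composition agrees with direct training and yields paths with the fewest violations. This note i) proves their theorem from one inequality and a known two-value observation; ii) derives companion results for prioritized safety and continuous actions from the same inequality; and iii) gives two examples that mark the limits of these guarantees.

## 1 Introduction

An agent that has learned to reach blue objects and to reach squares should be able to reach a blue square without further training. It should also disturb as few other objects as possible on the way. Leahy, Mann and Serlin [1] achieve both aims by adding penalties to the Boolean task algebra of Nangue Tasse, James and Rosman [3]. Their main result [1, Theorem 2] says that negation, conjunction and disjunction of the penalized value functions behave like directly trained ones and produce minimum-violation paths.

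Their argument bounds the returns of pure paths, minimum-violation paths and early termination separately. It then reasons about optimal paths once for disjunction and again for conjunction. These case distinctions can be removed.

**Contributions:** We prove the main theorem for every Boolean formula and every way of breaking ties, under the path-length bound assumed in the original proof. The whole proof is in Sections A.1 and A.2, and it uses no outside result. It has two steps.

1. One inequality shows that maximizing return means minimizing violations first and length second. We count entries into regions that fail the formula. This count does not depend on the goal being pursued, so the agent may change goals at every step.
2. For a fixed goal, the reward depends on the formula through a single truth value. The composition rules therefore reduce to truth tables.

The first step includes the comparison between two paths that both have violations, and the second includes the negation operator. Neither case is written out in [1].

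**Related work:** The composition rules come from [3], which shows that tasks share optimal policies goal by goal and splits each value into a path term and a terminal term. The observation behind our second step is due to Nangue Tasse et al. [4]. It was formalized by Terrés-Caballero and van Hoof [5, Lemma 1 and Corollary 1]. In [3, 5], goals are absorbing and non-terminal rewards do not depend on the goal, so violations along the path are not addressed.

Ordering paths by violation and then by time is standard in minimum-violation planning [6], and encoding such an order by large weights is classical [7]. Our contribution is the short derivation of the safety theorem from these ideas. A conference version of [1] appeared as [2]. Numbering and comparisons here refer to [1], the only version whose proofs we examined.

## 2 Problem formulation

### 2.1 Labeled Markov decision processes

As in [1], the environment is deterministic and undiscounted. The state and action spaces may be infinite. Each state is labeled with a set of propositions. The *regions* $g\in\mathcal G$ are the maximal connected sets of states that share a nonempty label. We write $g\models\phi$ if the label of $g$ satisfies the Boolean formula $\phi$. The symbols $\top$ and $\bot$ denote true and false.

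An action is either a *move* or *stop*, which ends the episode. This is the termination convention of the grid worlds in [1, 3]. Stop is available in every state of every region, and possibly elsewhere.

An *execution* $x$ from a state $s$ is a finite sequence of moves followed by stop. Its number of moves is $\ell(x)$. A move *enters* a region if it starts outside that region and ends inside it. These are exactly the moves that emit a nonempty symbol in [1].

### 2.2 Safety properties

A *task* is a pair of formulas $(\phi,\beta)$. A region is *forbidden* if it satisfies $\beta$, and it is a *target* if it satisfies $\phi\wedge\neg\beta$. We abbreviate $(\phi,\bot)$ to $\phi$. The main theorem concerns only these tasks, in which nothing is forbidden.

**Definition 1.** An execution is *admissible* if it stops in a target and enters no forbidden region. A *violation* is an entry into a region that is not a target, and $u(x)$ is the number of violations of $x$. An admissible execution is *best* if it minimizes $(u,\ell)$ lexicographically among admissible executions from the same state.

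A best execution stops as soon as it is in a target, since otherwise it could be cut short. From a start outside the targets, a best execution $y$ therefore emits exactly $u(y)+1$ symbols. Any admissible $x$ from that start emits at least $u(x)+1\ge u(y)+1$ symbols.

Thus best executions have the properties required in [1, Definitions 1–4]. For $\beta=\bot$, a best execution is a *pure path* (one symbol) if there is one, and a *minimum-violation path* (fewest symbols) otherwise. For general $\beta$, it is a *prioritized safety path* (fewest symbols subject to avoiding $\beta$). From a start inside a target, it stops at once.

### 2.3 Problem definition

**Assumption 1.** Every state has at least one execution.

This makes the optimal values finite, as required by [1, Assumption 1].

**Problem 1.** Show that composing optimal value functions according to a formula gives the same behavior as training for that formula, and that this behavior is a best execution.

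### 2.4 Boolean task algebra

A task has one reward function for each $g\in\mathcal G$, which we call its *slice* $g$. Let $R(g,x)$ be the total reward, or *return*, of $x$ in that slice. The optimal extended Q-function, or *table*, of the task is

$$
Q_{\phi,\beta}(s,g,a)=\max\{R(g,x): x\text{ starts at }s\text{ with action }a\}.
$$

An action $a$ is *greedy* at $s$ if it maximizes $\max_g Q(s,g,a)$. A *greedy run* takes a greedy action at every step, with ties broken arbitrarily. Tables are composed pointwise:

$$
\neg Q=Q_\top+Q_\bot-Q,\qquad Q\wedge Q'=\min\{Q,Q'\},\qquad Q\vee Q'=\max\{Q,Q'\}. \tag{1}
$$

## 3 Penalty-enforced safety

Scale the rewards of [1] so that an ordinary move costs $1$. Let $\rho>0$ be the goal reward and $C\ge1$ the penalty multiplier.

**Table 1: Rewards in slice $g$.**

| Action | Reward |
|---|---|
| enter a forbidden region | $-C^2$ |
| enter a region that is neither forbidden nor $g$ | $-C$ |
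| any other move | $-1$ |
| stop in $g$, if $g$ is a target | $\rho$ |
| stop in $g$, if $g$ is not a target | $-C^2$ |
| stop outside $g$ | $-C^3$ |

The task $p$ gives the positive reward [1, Eq. (7)], and $(\top,p)$ gives the negated reward [1, Eq. (8)]. Pass-through penalties are charged once per emitted symbol, following the return formula in [1, Section A.2].

Every move costs at least $1$, so never stopping has return $-\infty$. Since Table 1 has finitely many entries, only finitely many return values lie above any given level. All maxima in this note are therefore attained.

**Definition 2.** A state is *covered* for a task if it has a best execution with at most $C$ moves.

This is the bound $C_p\ge l_{max}$ assumed in [1, Section A.2], and we need it only at the starting state. A best execution repeats no state. With $n$ states, any $C\ge n-1$ therefore covers every state that has an admissible execution.

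### 3.1 Penalties for prioritized safety

Write $N_\beta=Q_{\top,\beta}$ for the table of a trained negated task. Option (i) of [1, Assumption 3] allows one such table in a composition.

Option (ii) adds slices indexed by sets of tolerated regions, but [1] does not fix their rewards. We make the following choice, which resembles the use of constraints as part of the goal in [8]. There is a slice $(g,H)$ for each $H\subseteq\mathcal G$ with $|H|\le k$.

- Entering a region outside $H\cup\{g\}$ costs $C^2$. Entering a region in $H\setminus\{g\}$ costs $C$. Other moves cost $1$.
- Stopping in $g$ earns $\rho$ if $g$ is a target and $H$ contains no forbidden region, and costs $C^2$ otherwise. Stopping outside $g$ costs $C^3$.

Call the optimal table $Q^k_{\phi,\beta}$. Its greedy actions maximize over all slices $(g,H)$.

### 3.2 Theoretical analysis

The theorems are numbered as in [1] and proved in the Supplementary Material.

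**Theorem 1.** From a state covered for $\phi$, every greedy run of $Q_\phi$ is a best execution.

**Theorem 2 (main theorem).** Let $\phi$ be any Boolean formula. The table obtained by evaluating $\phi$ on the tables $Q_p$ with the rules (1) equals the directly trained table $Q_\phi$. From every state covered for $\phi$, all its greedy runs are best executions, so they obey the minimum-violation semantics.

**Theorem 3.** From a state covered for $(\phi,\beta)$, every greedy run of $Q_{\phi,\beta}$ is a best execution.

**Theorem 4.** In each row below, start at a state that is covered for the directly trained task and meets the stated condition. Then the two tables have the same greedy runs, and these are best executions for that task.

| | Composed table | Directly trained table | Condition on best executions |
|---|---|---|---|
| (a) | $Q_\phi\wedge N_\beta$ | $Q_{\phi,\beta}$ | none |
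| (b) | $Q_\phi\vee N_\beta$ | $Q_{\phi\vee\neg\beta}$ | $u=0$ |
| (c) | $\bigwedge_{i=1}^m Q^k_{\phi_i,\beta_i}$ | $Q_{\phi,\beta}$, where $\phi=\bigwedge_i\phi_i$ and $\beta=\bigvee_i\beta_i$ | $u\le k$ |

The condition in (b) holds whenever $(\top,\beta)$ has an admissible execution. This is the safe-path requirement imposed in [1, Section A.4].

## 4 Extension to continuous action spaces

With continuous actions, [1] composes policies to avoid maximizing over actions. Put $\phi$ in negation normal form. For each literal $\lambda$, train $Q_\lambda$ and a policy $\pi_\lambda(s,g)\in\arg\max_a Q_\lambda(s,g,a)$.

At $(s,g)$, each literal supplies its action together with that action's value. A conjunction keeps the pair with the smaller value, and a disjunction keeps the pair with the larger value. The agent plays the resulting action for a goal whose resulting value is largest.

**Theorem 5.** From a state covered for $\phi$, this policy follows a best execution, however ties are broken.

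## 5 Limitations

Two broader readings of the statements in [1] are false. In both examples, stop is available only inside regions.

**The multiplier.** Take a cycle of $n\ge4$ states with moves in both directions. Let $s,b,t$ be consecutive states. Label $b$ with $p$ and $t$ with $q$, and leave the rest unlabeled. For task $q$ from $s$, the shortest pure path returns $\rho-(n-2)$, while the path through $b$ returns $\rho-(C+1)$. Once $n-2\ge C+1$, some greedy run passes through $b$.

For integer $C$, the bound in Definition 2 therefore cannot be relaxed by even one move. Nor can it be replaced by the explicit formula for $C_p$ in [1, Section A.1]. That formula measures only paths between regions, and here it gives $C_p=1$ for every $n$.

**Nested prioritized formulas.** Let $C=5$. From an unlabeled start, three one-way corridors have states labeled

$$
(p,r),\qquad(p,d,r,q),\qquad(d,e,d,e,r).
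$$

The table $Q_q\vee(Q_r\wedge N_p)$ values the three first moves at $\rho-26$, $\rho-16$ and $\rho-21$. Its greedy run takes the second corridor and stops at $r$, emitting $p,d,r$.

The first corridor ends at the same label with fewer symbols, and it avoids every bad formula that this run avoids. So the run is not a prioritized safety path, even though only one negated table is used and a $p$-free path exists. Theorem 4 thus does not extend to arbitrary nesting. Theorem 2 has no such restriction.

## 6 Conclusion

Minimum-violation composition follows from a comparison of two executions and a truth table. The same comparison handles prioritized safety and continuous actions, and the length bound it uses is sharp. Reducing the number of slices needed in Theorem 4(c) is a natural next question.

## A Supplementary Material

### A.1 Proof of Theorems 1 and 3

Theorem 1 is the case $\beta=\bot$ of Theorem 3, so fix any task $(\phi,\beta)$.

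**Lemma 1.** From a covered state, the largest return over all slices exceeds $-C^2$, and the executions attaining it are exactly the best ones.

*Proof.* Put $w=\ell+(C-1)u$, which charges $C$ for a violation and $1$ for any other move. Let $y$ be a best execution. It stops in the first target it reaches, so in that target's slice it returns $\rho-w(y)$. This is at least $\rho-C^2$, because $\ell(y)\le C$.

Let $(g,x)$ maximize the return, so that $R(g,x)\ge\rho-C^2$. Then $x$ stops in $g$ and $g$ is a target, since otherwise $R(g,x)\le-C^2$. Also, $x$ enters no forbidden region, since entering and leaving one costs at least $C^2+1$. So $x$ is admissible, and $u(x)\ge u(y)$.

Each violation of $x$ costs $C$, and each other move costs at least $1$. Hence $\rho-w(y)\le R(g,x)\le\rho-w(x)$, which gives

$$
(C-1)\bigl(u(x)-u(y)\bigr)\le\ell(y)-\ell(x). \tag{2}
$$

Suppose $u(x)>u(y)$. Then $x$ enters both a non-target and a target, so $\ell(x)\ge2$, and (2) gives $C-1\le C-2$. This is impossible. So $u(x)=u(y)$, and (2) gives $\ell(x)\le\ell(y)$. Thus $x$ is best, and the largest return is $\rho-w(y)$, which every best execution attains. ∎

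*Proof of the theorems.* Induct on the length of a best execution from the covered starting state. By Lemma 1, a greedy action is the first action of some best execution $x$. If that action is stop, we are done.

Otherwise, since $u$ and $\ell$ add over moves, the rest of $x$ is best from the next state. It is also shorter, so that state is covered. By induction, the run continues with an admissible execution having the same $u$ and $\ell$ as the rest of $x$. The whole run is therefore best. ∎

### A.2 Proof of Theorem 2

Fix $(s,g,a)$. When nothing is forbidden, the rewards in slice $g$ depend on $\phi$ only through whether $g\models\phi$. Equal rewards have equal optimal values, so

$$
Q_\phi(s,g,a)=
\begin{cases}
Q_\top(s,g,a)&\text{if }g\models\phi,\\
Q_\bot(s,g,a)&\text{otherwise.}
\end{cases} \tag{3}
$$

Moreover, $Q_\bot\le Q_\top$, because the rewards are ordered in that way. On these two values, the operations (1) follow the truth tables of $\neg$, $\wedge$ and $\vee$. By induction on $\phi$, the composed table equals $Q_\phi$. Theorem 1 now applies to it. ∎

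This completes the proof of the main theorem. The remaining sections prove the companion results.

### A.3 Proof of Theorem 4

The hypotheses pass to later states of a best execution. By Theorem 3, it is therefore enough to compare greedy actions at a single state. By Lemma 1, the greedy actions agree if the composed table has two properties:

1. Each of its slices is bounded above by $-C^2$ or by a slice of the directly trained table.
2. At the first action of each best execution $y$, one of its slices attains the directly trained return $\rho-w(y)$.

**(a)** If $g\not\models\phi$, both the composed and the directly trained slice are at most $-C^2$. If $g\models\phi$, the rewards of $(\top,\beta)$ and $(\phi,\beta)$ in slice $g$ coincide, and they are at most those of $\phi$. The composed slice then equals the directly trained one. Both properties follow.

**(b)** The rewards of $\phi$ and of $(\top,\beta)$ are at most those of $\phi\vee\neg\beta$, which gives property 1. A best execution with $u=0$ enters no region other than its final region $g$. It keeps its return under $\phi$ if $g\models\phi$, and under $(\top,\beta)$ otherwise. This gives property 2.

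**(c)** Slice $(g,H)$ depends on the task only through whether stopping in $g$ earns $\rho$. It does so for $(\phi,\beta)$ exactly when it does so for every $(\phi_i,\beta_i)$. As in Section A.2, the composed table therefore equals $Q^k_{\phi,\beta}$.

A slice that does not offer $\rho$ is at most $-C^2$. In a slice that does, every forbidden region lies outside $H\cup\{g\}$, so the rewards are at most those of Table 1. This gives property 1. For property 2, let $g$ be the final region of $y$, and let $H$ be the set of non-targets that $y$ enters. Then $|H|\le k$, and $y$ returns $\rho-w(y)$ in slice $(g,H)$. ∎

### A.4 Proof of Theorem 5

Let $V_\psi(s,g)=\max_a Q_\psi(s,g,a)$. By (3), this equals $V_\top(s,g)$ if $g\models\psi$ and $V_\bot(s,g)$ otherwise. Since $V_\bot\le V_\top$, the value that the procedure computes at $(s,g)$ is $V_\phi(s,g)$.

At a covered state, Lemma 1 shows that the selected goal $g$ has $V_\phi(s,g)>-C^2\ge V_\bot(s,g)$. So $g$ satisfies both $\phi$ and the literal that supplied the action. By (3), these two tasks have the same slice $g$. The action therefore attains $V_\phi(s,g)$ and is greedy for $Q_\phi$. This holds at every covered state, so the induction in Section A.1 shows that the run is best. ∎
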